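\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\off}{\mathrm{off}}

\title{All $k$-models of a BDD or d-DNNF:\\ Wildcard rows with linear delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Wild and Semegni write the models of Hamming-weight $k$ of a Binary Decision Diagram $B$ in $n$ variables as $N$ disjoint wildcard rows in time $O(|B|\,n\max(n,N))$. Put $K:=2+\min(k,n-k)$. On a word RAM we produce at most $N$ rows, and sometimes exponentially fewer, after preprocessing time $O(|B|+|B|K/\log|B|)$. Each row then takes time linear in its description. Our main result is that this delay is attainable for every d-DNNF circuit $C$, structured or not, after preprocessing time $O(|C|K\log K)$. For structured circuits the method also lists the models of weight exactly $k$ one-by-one with delay $O(k)$; the factor $k^2$ in the preprocessing of Amarilli, Bourhis, Jachiet and Mengel drops to $k\log k$. Under the directed cycle hypothesis, the product $|B|K$ cannot be improved by a polynomial factor.}
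\end{quote}

\section{Introduction}

We first fix how enumeration is measured. The results and the plan of the article follow in 1.1, and earlier work in 1.2.

Our algorithms have two phases. A {\it preprocessing} phase builds a data structure, and a second phase prints the objects. The second phase has {\it linear delay} if each object is found and printed, along with the information whether it is the last one, in time linear in its own length. We work on the usual word RAM: words have $\Theta(\log(n+\mbox{input size}))$ bits, and arithmetic and bitwise operations have unit cost. All our enumeration algorithms are deterministic and use polynomial space.

For $\varphi:\{0,1\}^n\to\{0,1\}$ and $0\le k\le n$ let $\Mod(\varphi,k)$ be the set of {\it $k$-models}, i.e.\ of models with exactly $k$ ones. A {\it 01g-row} fixes some positions to $0$ or $1$ and divides the others into blocks, not necessarily contiguous. A block marked with the wildcard $g_j$ must contain exactly $j$ ones. Thus $(1,g_1,1,g_1)=\{1110,1011\}$. The Theorem of Wild and Semegni [WS] states that an ordered Binary Decision Diagram (BDD) $B$ of $\varphi$ yields a partition of $\Mod(\varphi,k)$ into 01g-rows in total time
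\[ O(|B|\cdot n\cdot\max(n,N)), \tag{1}\]
where $N$ is the number of rows that their algorithm produces.

{\bf 1.1} Throughout, $K:=2+\min(k,n-k)$, and $[i,j]$ denotes an interval of integers. Section 2 describes the rows we print. For a BDD their number $R$ is at most $N$, and it can be $1$ while $N$ is exponential.

In Section 3 we list these rows with linear delay after preprocessing time $O(|B|+|B|K/\log|B|)$ (Theorem 1). Even if every row is written at full length $n$, this replaces (1) by
\[ O\bigl(|B|+|B|K/\log|B|+Rn\bigr). \tag{2}\]

Section 4 contains the main result, Theorem 2. It achieves linear delay for an arbitrary d-DNNF circuit $C$ after preprocessing time $O(|C|K\log K)$. These circuits include BDD's and can be exponentially smaller [DM]. There are two further applications. For ordered BDD's of bounded width the preprocessing takes only $O(n\log^2K)$ time (4.5). For structured d-DNNF's the $k$-models can be listed one-by-one with delay $O(k)$, after a preprocessing that is nearly linear in $k$ (Theorem 3). One ingredient of these proofs is deferred to Section 5.

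In Section 6 we show that a polynomial improvement on $|B|K$, even for deciding whether a $k$-model exists, would refute a standard conjecture on directed cycles (Theorem 4). No other result depends on that conjecture.

{\bf 1.2} The closest earlier work besides [WS] is by Amarilli, Bourhis, Jachiet and Mengel. For a {\it structured} d-DNNF $C$ with v-tree $T$ they list the models of weight $\le k$ with delay $O(k)$ after preprocessing time $O(|T|+k^2|C|)$ [ABJM, Thm.~2.2]. They copy each gate once per weight, which equally serves to isolate weight exactly $k$, and their range gates are in effect $g$-wildcards on intervals. Capelli, Del Pia and Di Gregorio [CDD, Thm.~9] impose cardinality constraints on general d-DNNF's, with a blow-up quadratic in the number of constrained variables. Both constructions write down all ways of splitting a weight at an $\wedge$-gate, which is what we avoid. Lagniez and Lonca [LL] enumerate disjoint partial models of decision-DNNF's, without a weight constraint.

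Theorem 1 is elementary. It combines the weight tables of [WS] with backtracking and table look-up. The new points in Theorem 2 are the recursion in 4.1, which reaches each row exactly once without smoothing the circuit, and the proof that weight splits can be searched for during the enumeration without losing linear delay. Several tools are borrowed. Searching a split from both ends is the boustrophedonic order of Flajolet, Zimmermann and Van Cutsem [FZV], who used it for random generation. Skipping chains of unions in constant time is known from [ABJM] and [AJMR]. The treatment of sliding windows is van Herk's [H]. Section 6 adapts an idea of Potechin and Shallit [PS].

\section{Certificates and their 01g-rows}

{\bf 2.1} A {\it d-DNNF} is a circuit $C$ of $\wedge$-gates and $\vee$-gates over literals and the constants $\top,\perp$, with two properties. The inputs of an $\wedge$-gate involve pairwise disjoint sets of variables, and the inputs of an $\vee$-gate are pairwise contradictory. Its size $|C|$ counts gates and wires. At linear cost we may assume that each $\wedge$-gate and $\vee$-gate has two inputs.

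The {\it certificates} of a gate are sets of literals, defined recursively. A literal $y$ has the single certificate $\{y\}$, the constant $\top$ has the single certificate $\emptyset$, and $\perp$ has none. The certificates of $c\vee d$ are those of $c$ and those of $d$. The certificates of $c\wedge d$ are the sets $s\cup t$, where $s$ is a certificate of $c$ and $t$ one of $d$. Each certificate defines a nonempty subcube of $\{0,1\}^n$. By induction, these subcubes partition the model set of the gate. The certificates of $C$ are those of its output gate.

Constants can be removed in linear time, without changing the certificates, by the rules $\perp\wedge\, c=\perp$, $\ \perp\vee\, c=c$ and $\top\wedge c=c$, applied from below. The case $\top\vee c$ with $c\neq\perp$ cannot arise, because such a simplified $c$ is satisfiable. If $C$ itself becomes a constant, our task is trivial. For every other gate $u$ put
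\[\ell(u):=\max\{|t|:\ t\mbox{ is a certificate of }u\}\le n.\]
These numbers are found in linear time, since $\ell(c\wedge d)=\ell(c)+\ell(d)$ and $\ell(c\vee d)=\max(\ell(c),\ell(d))$.

A BDD is {\it free} if no path tests a variable twice. In particular ordered BDD's are free. Reading a node with variable $x$, 0-son $c$ and 1-son $d$ as $(\overline x\wedge c)\vee(x\wedge d)$ turns a free BDD into a d-DNNF. Its certificates are the {\it accepting paths}, i.e.\ the paths from the root to $\top$.

{\bf 2.2} Let $a(t)$ and $b(t)$ be the numbers of positive and negative literals in $t$. The subcube of a certificate $t$ of $C$ contains a $k$-model if and only if
\[ a(t)\le k\le n-b(t). \tag{3}\]
Then we call $t$ {\it feasible}. The $k$-models in its subcube form a single 01g-row $r(t)$: fix the variables of $t$, and put the wildcard $g_{k-a(t)}$ on all remaining positions. (We allow this block to be empty or constant.) Hence
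\[ \Mod(\varphi,k)=\biguplus_{t\ \mathrm{feasible}} r(t), \tag{4}\]
where $\uplus$ is disjoint union. Let $R$ be the number of rows in (4). We print $r(t)$ by listing the literals of $t$. Thus linear delay means time $O(1+|t|)$, whatever the values of $|C|$, $n$ and $k$.

Condition (3) is unchanged if we negate all literals and replace $k$ by $n-k$. In proving Theorems 1 and 2 we therefore assume $k\le n/2$, so that $K=k+2$.

{\bf 2.3} For a BDD the rows in (4) are those of the `naive method' in [WS, 4.1]. That method inspects the infeasible paths as well, and so does not run in polynomial total time. The algorithm behind (1) avoids infeasible paths, but uses a separate wildcard for each stretch of skipped variables. By its construction in [WS, 4.3], all bitstrings in one of its rows follow the same accepting path. Each feasible path needs at least one such row, and so\footnote{This refers to the algorithm in the proof of the Theorem of [WS]. The experiments in [WS, Table 3] report fewer rows for that algorithm than for the naive method, which cannot happen when both run as described on the same BDD. In the worked example of [WS] one has $R=4$ and $N=16$.} $R\le N$.

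The gap can be exponential. Take $n=4m$, $k=3m$ and $\varphi=x_1\wedge x_3\wedge\cdots\wedge x_{4m-1}$. Every skipped stretch has length one, so $N=\binom{2m}{m}$, whereas $R=1$. We do not claim that $R$ is the least possible number of 01g-rows.

\section{Enumerating $\Mod(\varphi,k)$ from a BDD}

{\bf 3.1} Let $B$ be a free BDD, with $|B|\ge2$ nodes including $\top$ and $\perp$. Identify with $\perp$ all nodes that have no path to $\top$. For $u\ne\perp$ let $\ell(u)$ be the length of a longest path from $u$ to $\top$, and put
\[ X(u):=[0,k]\cap\bigcup_t\,[a(t),\ \ell(u)-b(t)],\]
where $t$ runs over the paths from $u$ to $\top$. These sets are variants of the sets $THS^*$ in [WS, 5.2]. We have $X(\top)=\{0\}$. If $u$ has 0-son $c$ and 1-son $d$, then
\[ X(u)=[0,k]\cap\Bigl(\bigl(X(c)+[0,\ell(u)-\ell(c)-1]\bigr)\cup\bigl(X(d)+[1,\ell(u)-\ell(d)]\bigr)\Bigr). \tag{5}\]
Here $+$ is the elementwise sum of sets, and a son equal to $\perp$ contributes nothing.

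Consider a path from the root to $u\ne\perp$ with $a$ positive and $b$ negative literals. Since $B$ is free, $f:=n-a-b-\ell(u)\ge0$. By (3), a continuation $t$ makes the path feasible iff $a(t)\le k-a$ and $k-a-f\le\ell(u)-b(t)$. This says that the intervals $[a(t),\ell(u)-b(t)]$ and $[k-a-f,k-a]$ meet. Their intersection lies in $[0,k]$. So the path has a feasible continuation iff
\[ X(u)\cap[k-a-f,\ k-a]\neq\emptyset. \tag{6}\]

{\bf 3.2} It remains to evaluate (5) and (6) quickly.

{\bf Theorem 1:} {\it Given a free (e.g.\ ordered) BDD $B$ of $\varphi$ and $k\in[0,n]$, the rows of (4) can be listed with linear delay after preprocessing time $O(|B|+|B|K/\log|B|)$.}

{\it Proof.} Store subsets of $[0,k]$ as bit vectors, cut into chunks of $w:=\lceil\frac13\log_2|B|\rceil$ bits. Unions and shifts cost $O(1+k/w)$. So does the calculation of $[0,k]\cap(X+[0,\delta])$, as we now show.

If $\delta<w$, each chunk of the result is determined by $\delta$ and two consecutive chunks of $X$. It is read from a table with $w4^w$ entries, built once in time $O(|B|)$. If $\delta\ge w$, a nonempty chunk of $X$ with least element $p$ and greatest element $q$ (found by table look-up) contributes the whole interval $[p,q+\delta]$. These $O(1+k/w)$ intervals come in sorted order. We merge overlapping ones, cut off at $k$, and write down the result chunk by chunk.

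Thus (5) yields all sets $X(u)$, from below, within the stated time. With each chunk of $X(u)$ we store the number of nonempty chunks before it. Then (6) is tested in constant time: mask the two boundary chunks, and compare two counts for the chunks in between.

Now search the paths from the root depth-first, entering only those that pass the test (6). Keep the current path in an array. When both sons pass, go to the 0-son and push the 1-son, with its values $a,b$, on a stack. By (6) the search never meets a dead end. On reaching $\top$, print the path. If the stack is empty, this was the last path. Otherwise pop the stack and continue. Each feasible path $t$ appears once, and finding and printing it takes time $O(1+|t|)$. $\square$

\section{Enumerating $\Mod(\varphi,k)$ from a d-DNNF}

General $\wedge$-gates cause two difficulties. First, a certificate $s\cup t$ may be compatible with many splits of the weight between $s$ and $t$, yet must be printed only once. This is settled in 4.1. Second, a gate has up to about $k^2$ splits over all weights, which is too many to store. This is settled in 4.3 and 4.4.

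{\bf 4.1} Let $C$ be free of constants. For a certificate $t$ of a gate $u$ put $h_u(t):=\ell(u)-b(t)$. Then $0\le a(t)\le h_u(t)\le\ell(u)$. For each integer $j$ define three sets of certificates of $u$:
\begin{align*}
L_u[j]&:=\{t:\ a(t)=j\},\\
U_u[j]&:=\{t:\ h_u(t)=j\},\\
M_u[j]&:=\{t:\ a(t)\le j<h_u(t)\}.
\end{align*}
All three are empty unless $j\in[0,\ell(u)]$. Above the output gate we add an $\vee$-gate $o$ with just this one input, and we set $\ell(o):=n+1$. By (3),
\[ M_o[k]\ \mbox{ is the set of feasible certificates.} \tag{7}\]
The sets obey the following recursion.

{\it Case 1:} $u$ is a literal. Its certificate lies in $L_u[1]$ and $U_u[1]$ if the literal is positive, and in $L_u[0]$ and $U_u[0]$ if it is negative. All other sets are empty.

{\it Case 2:} $u$ is an $\vee$-gate, possibly $o$. For an input $c$ put $\delta_c:=\ell(u)-\ell(c)\ge0$. With $c$ running over the inputs,
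\[
\begin{gathered}
L_u[j]=\biguplus_c L_c[j],\qquad U_u[j]=\biguplus_c U_c[j-\delta_c],\\
M_u[j]=\biguplus_c\Bigl(M_c[j]\ \uplus\biguplus_{j-\delta_c<i\le j}U_c[i]\Bigr).
\end{gathered}\tag{8}
\]
Indeed, $h_u(t)=h_c(t)+\delta_c$ for a certificate $t$ of $c$. So $t\in M_u[j]$ iff either $a(t)\le j<h_c(t)$ or $h_c(t)\le j<h_c(t)+\delta_c$, and these alternatives exclude each other.

{\it Case 3:} $u=c\wedge d$. Write $(P*Q)[j]:=\bigcup_i\{s\cup t:\ s\in P[i],\ t\in Q[j-i]\}$. Then
\[
\begin{gathered}
L_u[j]=(L_c*L_d)[j],\qquad U_u[j]=(U_c*U_d)[j],\\
M_u[j]=(M_c*L_d)[j]\ \uplus\ (U_c*M_d)[j].
\end{gathered}\tag{9}
\]
The first two equations hold because $a$ and $h$ are additive. For the third, note that
\[ a(s)+a(t)\ \le\ h_c(s)+a(t)\ \le\ h_c(s)+h_d(t).\]
We have $s\cup t\in M_u[j]$ iff $j$ lies in the half-open interval between the outer two numbers. The middle number cuts this interval into two half-open pieces. Now $j$ lies in the first piece iff $s\in M_c[j-a(t)]$, and in the second iff $t\in M_d[j-h_c(s)]$. This proves (9). Each of the four products has a factor $L$ or $U$, so $s\cup t$ determines $i$. Hence the unions over $i$ are disjoint too.

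{\bf 4.2} As an example take $n=4$, $k=3$ and the output gate $u=c\wedge d$, where $c=x_1\vee(\overline x_1\wedge x_2)$ and $d=x_3\vee(\overline x_3\wedge x_4)$. The certificate $\{x_1,x_3\}$ is compatible with both splits $3=1+2=2+1$. Since $\ell(u)=4$ and $\ell(o)=5$, formula (8) gives $M_o[3]=M_u[3]\uplus U_u[3]$. By (9) the only contribution to $M_u[3]$ comes from $U_c[2]$ and $M_d[1]$. It is $\{x_1,x_3\}$, which is thus reached just once. The set $U_u[3]$ consists of $\{x_1,\overline x_3,x_4\}$ and $\{\overline x_1,x_2,x_3\}$. Hence
\[\Mod(\varphi,3)=(1,g_1,1,g_1)\uplus(1,1,0,1)\uplus(0,1,1,1).\]
The infeasible certificate $\{\overline x_1,x_2,\overline x_3,x_4\}$ is never visited.

{\bf 4.3} We need a compact notation for recursions like (8) and (9). A {\it grammar} is built by finitely many steps of four kinds, each of which introduces new {\it symbols}.

\begin{itemize}
\item[(G0)] A symbol without rules.
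\item[(G1)] A symbol $A$ with one rule $A\to y$. Here $y$ is a {\it letter}, stored in $O(1)$ words.
\item[(G2)] A symbol $A$ with two rules $A\to A'$ and $A\to A''$, where $A',A''$ are earlier symbols.
\item[(G3)] For arrays $P[0..p]$ and $Q[0..q]$ of earlier symbols, the $p+q+1$ symbols $(P*Q)[j]$, $j\in[0,p+q]$. They have the rules $(P*Q)[j]\to P[i]\,Q[j-i]$ for all $i\in[0,p]$ with $j-i\in[0,q]$. These rules are not stored.
\end{itemize}

Derivation trees are defined as for any context-free grammar. The {\it word} of a derivation tree $D$ is the sequence of letters at its leaves, and $m(D)$ is its length. The {\it offset} of a node that applies the rule $(P*Q)[j]\to P[i]\,Q[j-i]$ is
\[ \min\{\,i,\ \ p-i,\ \ j-i,\ \ q-(j-i)\,\}. \tag{10}\]
Let $\off(D)$ be the sum of the offsets in $D$. The next lemma is proved in Section 5.

{\bf Lemma 1:} {\it A grammar with $S\ge2$ symbols can be preprocessed in time
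\[O\Bigl(S+\sum(p+q+1)\log(p+q+2)\Bigr),\]
where the sum runs over its (G3)-steps, so that the following holds. For any symbol, the words of its derivation trees $D$ can be printed, once per tree, in time $O(m(D)+\off(D)/\log S)$ for $D$. This includes recognizing whether $D$ is the last tree. A symbol without derivation trees is recognized in constant time.}

Offsets will be bounded by the familiar `smaller half' argument.

{\bf Lemma 2:} {\it Let the leaves of a binary tree carry positive integer weights with sum $m$. At each node with two sons take the smaller of the weights of the two subtrees. The sum of these numbers is at most $m\log_2m$.}

{\it Proof.} Charge each unit of weight in the lighter subtree. On the way from a leaf to the root, the weight of the current subtree at least doubles at each charge. So no unit is charged more than $\log_2m$ times. $\square$

{\bf 4.4} We can now prove the main result.

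{\bf Theorem 2:} {\it Given any d-DNNF $C$ of $\varphi=\varphi(x_1,\ldots,x_n)$ and $k\in[0,n]$, the disjoint 01g-rows of (4) can be listed with linear delay after preprocessing time $O(|C|K\log K)$. More precisely, the preprocessing time is
\[ O\Bigl(|C|+K+\log K\cdot\sum_u\min(\ell(u),K)\Bigr), \tag{11}\]
where $u$ runs over the gates that remain after the simplifications of 2.1.}

{\it Proof.} Put $k_u:=\min(\ell(u),k)$. For every gate $u$, including $o$, and every $j\in[0,k_u]$ we introduce symbols $L_u[j],U_u[j],M_u[j]$. For $j\le k$, the nonempty terms in (8) and (9) involve only indices in $[0,k]$. So any set for which we have no symbol can be replaced by a (G0)-symbol.

The letters are the literals. Case 1 needs $O(1)$ steps (G0) and (G1). Case 3 needs four (G3)-steps with $p=k_c$ and $q=k_d$, and $O(k_u+1)$ steps (G2). A symbol that merely copies another one is made by (G2), with a (G0)-symbol as second alternative.

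In Case 2 only the unions over the windows $j-\delta<i\le j$ need attention, where $\delta=\delta_c\ge1$. Cut $[0,k_u]$ into blocks of $\delta$ consecutive indices, starting at $0$; the last block may be shorter. Let $\mathit{Pre}[i]$ be the union of the sets $U_c[i']$ with $i'\le i$ in the block of $i$. Define $\mathit{Suf}[i]$ likewise with $i'\ge i$. Each of these arises from its neighbour by one (G2)-step. If $j<\delta$ or $\delta$ divides $j+1$, the union over the window is $\mathit{Pre}[j]$. Otherwise it is $\mathit{Suf}[j-\delta+1]\uplus\mathit{Pre}[j]$. So Case 2 also needs only $O(k_u+1)$ symbols.

The grammar therefore has $S=O(K+\sum_u\min(\ell(u),K))$ symbols, and Lemma 1 gives the preprocessing time (11). All unions involved are disjoint. By induction, the derivation trees of a symbol correspond bijectively to the certificates in the set it names, and the word of a tree lists the literals of its certificate. By (7), applying Lemma 1 to $M_o[k]$ prints each row of (4) exactly once.

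As to the delay, let $D$ be a derivation tree of $M_o[k]$ with $m$ leaves. Consider a (G3)-node of $D$. It belongs to a gate $c\wedge d$, and its two subtrees yield certificates $s$ of $c$ and $t$ of $d$. If its left son is $L_c[i]$, then $i=a(s)\le|s|$. If its left son is $U_c[i]$, then
\[p-i\le\ell(c)-h_c(s)=b(s)\le|s|.\]
In both cases the offset (10) is at most $|s|$. In the same way, it is at most $|t|$ if the right son is an $L$-symbol or a $U$-symbol.

Nodes of type $L*L$ or $U*U$ thus have offset at most $\min(|s|,|t|)$. By Lemma 2 they contribute at most $m\log_2m$ in total.

At a node of type $M*L$ or $U*M$, the offset is at most the number of leaves below the son that is not an $M$-symbol. By (8) and (9), no $M$-symbol occurs below that son. So all these nodes lie on one path from the root, and the subtrees just counted hang off this path and are disjoint. These nodes contribute at most $m$ in total.

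Hence $\off(D)\le m\log_2m+m$. The leaves of $D$ are distinct literals, so $m\le S$. The delay in Lemma 1 is therefore $O(m)$. $\square$

The recursion also predicts the number of rows. Replacing each set in (8) and (9) by its cardinality gives the exact value $R=|M_o[k]|$ in polynomial time, before any row is printed. For their own rows, [WS, 4.4] give an upper bound.

{\bf 4.5} Theorem 2 pays off even when the input is a BDD. Let $B$ be a reduced ordered BDD of a satisfiable function, with variable order $x_1,\ldots,x_n$. Each assignment to $x_1,\ldots,x_i$ leads from the root to a first node that tests none of these variables. Let $V_i$ be the set of all nodes $\ne\perp$ arising in this way. The {\it width} of $B$ is $W:=\max_i|V_i|$.

{\bf Corollary:} {\it For a reduced ordered BDD of width $W$, the rows of Theorem 1 can be listed with linear delay after preprocessing time $O(W^3n\log^2K)$.}

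{\it Proof.} The sets $V_0,\ldots,V_n$ are found in time $O(Wn)$. Halve $[1,n]$ repeatedly, down to singletons. For each resulting interval $I=[i+1,j]$ and all $u\in V_i$, $v\in V_j$ we make a gate $\langle I,u,v\rangle$. It expresses that the bits in $I$ lead from $u$ to $v$.

Let $I=\{j\}$. If $u$ tests $x_j$, the gate is $x_j$, $\overline x_j$ or $\perp$. Otherwise it is $\top$ for $u=v$ and $\perp$ for $u\ne v$. If $I$ has the halves $I'=[i+1,e]$ and $I''=[e+1,j]$, put
\[\langle I,u,v\rangle:=\bigvee_{z\in V_e}\langle I',u,z\rangle\wedge\langle I'',z,v\rangle .\]
This is a d-DNNF, because $I'\cap I''=\emptyset$ and the bits in $I'$ determine $z$. By induction, the certificates of $\langle I,u,v\rangle$ are the paths from $u$ to $v$ that test only variables with index in $I$. So the certificates of $\langle[1,n],\mathrm{root},\top\rangle$ are the accepting paths of $B$.

Each interval $I$ accounts for $O(W^3)$ binary gates, all with $\ell\le|I|$. There are $O(n/K)$ intervals of length at least $K$. The shorter ones occupy $O(\log K)$ levels, each of total length at most $n$. Thus $\sum_I\min(|I|,K)=O(n\log K)$, and (11) gives the claim. $\square$

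For bounded width, $|B|=\Theta(n)$ and $k=n/2$, this is $O(n\log^2n)$. By comparison, the term $|B|n^2$ in (1) is cubic, and a table indexed by nodes and weights has quadratic size.

{\bf 4.6} Lemma 1 also improves one-by-one enumeration. A d-DNNF is {\it structured} if all its $\wedge$-gates split the variables in accordance with one tree $T$, the {\it v-tree}, whose leaves are the $n$ variables; see [ABJM, Sec.~2]. Identify a model with its set of 1-positions.

We use the following result [ABJM, Sec.~3, in particular Lemma 3.8 and Prop.~3.9]. From a structured d-DNNF $C$ and its v-tree $T$ one obtains, in time $O(|C|+|T|)$, an ordering of the variables and a circuit whose gates $u$ denote set families $F(u)$, such that the output gate denotes the model set of $C$. Each gate is of one of these kinds:
\begin{itemize}
\item $\emptyset$, or $\{\emptyset\}$, or $\{\{x\}\}$ for a variable $x$;
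\item the power set of an interval $I$ of variables;
\item a disjoint union $F(c)\uplus F(d)$;
\item a product $\{Y\cup Z:\ Y\in F(c),\ Z\in F(d)\}$ of families on disjoint sets of variables.
\end{itemize}
(We have made the gates binary. Variables absent from $C$ are put last and covered by one more power set.)

{\bf Theorem 3:} {\it Let a structured d-DNNF $C$ of $\varphi$, its v-tree $T$, and $k\in[1,n]$ be given. After preprocessing time $O(|T|+|C|\,k\log(k+1))$ the set $\Mod(\varphi,k)$ can be listed with delay $O(k)$, either one-by-one or as disjoint 01g-rows whose blocks are intervals of the above ordering. In both cases the zeros are not printed.}

{\it Proof.} Determine from below which gates satisfy $\emptyset\in F(u)$. Give each gate an array of symbols $A_u[0..k]$, where $A_u[0]$ has no rules. The letters are pairs $(I,j)$, meaning `exactly $j$ ones in the interval $I$'. For $j\in[1,k]$ the rules are as follows.
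\begin{itemize}
\item The gate $\{\{x\}\}$ has $A_u[1]\to(\{x\},1)$.
\item The power set of $I$ has $A_u[j]\to(I,j)$ for $j\le|I|$.
\item A union has $A_u[j]\to A_c[j]$ and $A_u[j]\to A_d[j]$.
\item A product has $A_u[j]\to(A_c*A_d)[j]$. It also has $A_u[j]\to A_c[j]$ if $\emptyset\in F(d)$, and $A_u[j]\to A_d[j]$ if $\emptyset\in F(c)$.
\end{itemize}
There are no other rules, and three alternatives are realized by two (G2)-steps.

A word $(I_1,j_1)\cdots(I_m,j_m)$ has disjoint intervals. It stands for the row with these blocks and with zeros elsewhere. By induction, for $j\ge1$ the rows of the derivation trees of $A_u[j]$ partition $\{Y\in F(u):|Y|=j\}$. The v-tree serves only to obtain the ordering, so the circuit has $O(|C|)$ gates, and Lemma 1 gives the preprocessing time.

In a derivation tree $D$ of the output symbol of index $k$, the leaves have positive weights $j_1,\ldots,j_m$ with sum $k$. So $m\le k$. Each offset is at most $\min(i,j-i)$, so $\off(D)\le k\log_2k$ by Lemma 2. Since $S>k$, the rows come with delay $O(k)$.

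To list single models, run through each row in lexicographic order, keeping the current model as a sorted list of $k$ positions. For the successor, increase the last position that can still be increased within its block, and reset all later positions to their least possible values. This takes time $O(k)$. $\square$

The same preprocessing serves all weights $\le k$. So Theorem 3 improves the time bound of [ABJM, Thm.~2.2]. We do not claim their bound $O(k\log|C|)$ on the working memory.

\section{How to enumerate the derivation trees}

Here we prove Lemma 1. The preprocessing starts in 5.1. In 5.2 and 5.3 we treat the two kinds of choice that occur in a derivation, and in 5.4 we combine them.

{\bf 5.1} Call a symbol {\it live} if it has a derivation tree. We find the live symbols in the order of their introduction. This is immediate for (G0), (G1) and (G2).

In a (G3)-step call $i$ {\it good} for $j$ if both $P[i]$ and $Q[j-i]$ are live. The number $\nu(j)$ of good indices is the coefficient of $z^j$ in
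\[\Bigl(\sum_{P[i]\ \mathrm{live}}z^i\Bigr)\cdot\Bigl(\sum_{Q[i]\ \mathrm{live}}z^i\Bigr).\]
Substitute for $z$ the least power of two that exceeds $p+q+1$. The product then becomes a product of two integers with $O((p+q+1)\log(p+q+2))$ bits. On a word RAM, two $e$-bit integers can be multiplied in time $O(e)$ when words have $\Omega(\log e)$ bits; see [Kn2, 4.3.3.C] and [F]. So all $\nu(j)$ are obtained within the time allowed, and $(P*Q)[j]$ is live iff $\nu(j)>0$.

We store the numbers $\nu(j)$, the bit vector of the live entries of $P$, and the {\it reversed} bit vector of the live entries of $Q$. Put $w:=\lceil\log_2S\rceil$. In time $O(S)$ we also tabulate the position of the lowest 1-bit of every nonzero $w$-bit number.

A {\it cursor} for a nonempty list is a device that delivers the entries one at a time. It must know when it is {\it exhausted}, i.e.\ when the entry just delivered was the last.

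{\bf 5.2} A derivation tree of a live symbol $A$ begins with a {\it chain} of (G2)-rules, possibly empty, which ends at a live symbol of kind (G1) or (G3). We construct a cursor that delivers the end symbol of each such chain in constant time.

Call a (G2)-symbol a {\it fork} if both its alternatives are live. A (G2)-symbol with just one live alternative offers no choice. We bypass it by a pointer to the first fork, (G1)-symbol or (G3)-symbol below it. After that, unfolding the forks from $A$ gives a binary tree in which every inner node has two sons. Its leaves correspond bijectively to the chains from $A$. For each live symbol we store the symbol at the leftmost leaf of this tree. All these pointers are found from below in time $O(S)$.

The cursor first delivers the leftmost leaf, and pushes the root on a stack (a linked list) if it is a fork. At each later call it pops a fork, delivers the leftmost leaf below its right son, and pushes those of its two sons that are forks.

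Every inner node of the unfolded tree is popped exactly once. Every leaf other than the leftmost one is the leftmost leaf below the right son of exactly one inner node. So each chain is served once, in time $O(1)$. The cursor is exhausted iff its stack is empty.

{\bf 5.3} Next we construct a cursor for the good indices of a live symbol $(P*Q)[j]$. The candidates form the interval $[i_0,i_1]$ with $i_0=\max(0,j-q)$ and $i_1=\min(j,p)$. We have
\[ i-i_0=\min(i,\ q-(j-i)),\qquad i_1-i=\min(j-i,\ p-i).\]
So the offset (10) is the distance from $i$ to the nearer end of $[i_0,i_1]$.

Think of $[i_0,i_1]$ as cut into chunks of $w$ consecutive indices, the last possibly shorter. The cursor visits the chunks in the order first, last, second, last but one, and so on. The good indices of a chunk are obtained in constant time, as the bitwise AND of suitable pieces of the two stored bit vectors. They are then delivered in constant time each, using the table of 5.1.

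An index with offset $e$ lies in one of the first $2(e/w+2)$ chunks visited. Hence
\[ \mbox{the call that delivers an index with offset $e$ takes time } O(1+e/w). \tag{12}\]
The cursor is exhausted when it has delivered $\nu(j)$ indices. This is why we calculated the exact numbers $\nu(j)$. Without them a final, fruitless scan would be needed, and it could not be charged to any output.

{\bf 5.4} A derivation tree is determined by a sequence of choices. First comes a chain. If it ends at a symbol $(P*Q)[j]$, there follow a good index $i$, then the choices for $P[i]$, and then those for $Q[j-i]$. A tree with $m$ leaves involves $2m-1$ chains and $m-1$ indices. The options for each choice depend only on the earlier choices. Since only live symbols are reached, every initial sequence can be completed.

We keep a list of cursors, one per choice, together with their current values. Initially the list is empty. Each {\it round} has three steps.

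\begin{itemize}
\item[(i)] Except in the first round, advance the last cursor of the list.
\item[(ii)] Traverse the derivation tree from its root, in the order just described, and print its letters. Take the choices from the list as long as it lasts. For each further choice append a new cursor and take its first value.
\item[(iii)] While the list ends with an exhausted cursor, delete that cursor. If the list becomes empty, report that this tree was the last.
\end{itemize}

This is a depth-first search through all sequences of choices, so each derivation tree occurs in exactly one round. In the round of a tree $D$ the list never holds more than $3m(D)-2$ cursors. Every cursor that is advanced or opened in this round delivers a choice of $D$ itself. Deleting an exhausted cursor takes constant time. By 5.2 and (12), the round takes time $O(m(D)+\off(D)/w)$. This proves Lemma 1. $\square$

\section{Can the preprocessing be shortened?}

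The {\it directed cycle hypothesis} (the `$k$-Cycle Hypothesis' of [AHRVW]) is the following conjecture, which we take to include randomized algorithms. For every $\varepsilon>0$ there is a $q$ such that directed $q$-cycles in graphs with $m$ arcs cannot be detected in time $O(m^{2-\varepsilon})$.

Potechin and Shallit [PS] detect triangles by recording the start vertex of a walk in the length of a path through a unary automaton. We record it in the Hamming-weight. In a BDD this needs extra care, because no variable may be skipped, and the obvious unary code would then take quadratically many nodes.

{\bf Theorem 4:} {\it Fix $0<\varepsilon\le\gamma\le1$. Suppose one can decide in time $O(\sigma^{1+\gamma-\varepsilon})$ whether a reduced ordered BDD with at most $\sigma$ nodes and an even number $n\le\sigma^\gamma$ of variables has a model of weight $n/2$. Then for every fixed $q\ge3$, directed $q$-cycles in graphs with $m$ arcs can be detected in randomized time $O(m^{2-\varepsilon}\log^2m)$.}

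{\it Proof.} We may assume there are at most $2m$ vertices. As in colour-coding [AYZ], colour them at random with residues modulo $q$, and keep only the arcs that raise the colour by one. A given $q$-cycle survives with probability at least $q^{-q}$, so a constant number of repetitions suffices. In the remaining graph every closed walk of length $q$ is a cycle.

Choose $Z=2^r$ with $m^\gamma\le Z<2m^\gamma$. Divide the vertices into $O(m^{1-\gamma})$ groups of size at most $Z$. For each group we test whether one of its vertices lies on a closed walk of length $q$.

Number the vertices of the group by integers $u=\sum_{i<r}u_i2^i$, where $u_i\in\{0,1\}$. Let $\alpha(u)$ be the bitstring that consists of $2^i$ copies of $u_i$, for $i=r-1,\ldots,0$ in this order. Let $\beta(u)$ consist of $2^i$ copies of $1-u_i$, for $i=0,\ldots,r-1$ in this order. Both have length $Z-1$, and their weights are $u$ and $Z-1-u$. Number the arcs with $\lambda:=\lceil\log_2m\rceil$ bits, and replace each bit $0$ by $01$ and each bit $1$ by $10$. The resulting code $\chi(e)$ of an arc $e$ has length $2\lambda$ and weight $\lambda$.

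Let the models of $\varphi$ be the bitstrings
\[ \alpha(u)\,\chi(e_1)\cdots\chi(e_q)\,\beta(v), \tag{13}\]
where $u,v$ belong to the group and $e_1,\ldots,e_q$ is a walk from $u$ to $v$. Here $n=2(Z-1)+2q\lambda$, and (13) has weight $n/2+u-v$. So a model of weight $n/2$ exists iff one of these walks is closed.

We build a BDD that reads (13) from left to right. While reading the run of length $2^i$ in $\alpha(u)$, it needs to know at most $u_{r-1},\ldots,u_i$. This takes at most $2^i\cdot2^{r-i}=Z$ nodes per run. For each of the $q$ steps and each vertex, a prefix tree of the codes of the outgoing arcs leads to the next vertex. This takes $O(qm\lambda)$ nodes in all. While checking the run of length $2^i$ in $\beta(v)$, the BDD needs to remember only $v_i,\ldots,v_{r-1}$. This again takes at most $Z$ nodes per run. Every deviation from (13) leads to $\perp$.

The BDD thus has $O(m\log m)$ nodes. It is built and reduced [Kn4, 7.1.4] in time $O(m\log^2m)$. Since $n=O(m^\gamma)$, there is a $\sigma=\Theta(m\log m)$ that bounds its size and satisfies $n\le\sigma^\gamma$. All groups together cost
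\[O\bigl(m^{1-\gamma}(m\log^2m+\sigma^{1+\gamma-\varepsilon})\bigr)=O(m^{2-\varepsilon}\log^2m).\quad\square\]

The saving $\varepsilon$ does not depend on $q$. Under the hypothesis, therefore, no algorithm for general ordered BDD's prints a first row, or reports that there is none, in time $O(|B|K^{1-\varepsilon}+n)$ or $O(|B|+|B|^{1-\varepsilon}K+n)$. This holds whichever wildcards it uses. In this conditional sense the preprocessing times of Theorems 1 and 2 are optimal up to subpolynomial factors.

\section*{References}
\begin{enumerate}
\item[{[ABJM]}] A. Amarilli, P. Bourhis, L. Jachiet, S. Mengel, A circuit-based approach to efficient enumeration, ICALP 2017; arXiv:1702.05589.
\item[{[AHRVW]}] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein, Algorithms and hardness for diameter in dynamic graphs, ICALP 2019; arXiv:1811.12527.
\item[{[AJMR]}] A. Amarilli, L. Jachiet, M. Mu\~noz, C. Riveros, Efficient enumeration algorithms for annotated grammars, arXiv:2201.00549.
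\item[{[AYZ]}] N. Alon, R. Yuster, U. Zwick, Color-coding, J. ACM 42 (1995) 844--856.
\item[{[CDD]}] F. Capelli, A. Del Pia, S. Di Gregorio, A knowledge compilation take on binary polynomial optimization, arXiv:2311.00149.
\item[{[DM]}] A. Darwiche, P. Marquis, A knowledge compilation map, J. Artificial Intelligence Research 17 (2002) 229--264.
\item[{[F]}] M. F\"urer, How fast can we multiply large integers on an actual computer?, LATIN 2014.
\item[{[FZV]}] P. Flajolet, P. Zimmermann, B. Van Cutsem, A calculus for the random generation of labelled combinatorial structures, Theoret. Comput. Sci. 132 (1994) 1--35.
\item[{[H]}] M. van Herk, A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels, Pattern Recognition Letters 13 (1992) 517--521.
\item[{[Kn2]}] D.E. Knuth, The Art of Computer Programming, Volume 2, 3rd edition, Addison-Wesley 1997.
\item[{[Kn4]}] D.E. Knuth, The Art of Computer Programming, Volume 4A, Addison-Wesley 2011.
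\item[{[LL]}] J.-M. Lagniez, E. Lonca, Leveraging decision-DNNF compilation for enumerating disjoint partial models, KR 2024.
\item[{[PS]}] A. Potechin, J. Shallit, Lengths of words accepted by nondeterministic finite automata, arXiv:1802.04708.
\item[{[WS]}] M. Wild, Y. Semegni, Compression with wildcards: All $k$-models of a Binary Decision Diagram, arXiv:1703.08511 (revised version).
\end{enumerate}

\end{document}
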